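# Counting Clusters from Random Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise constraints are often supplied for random pairs of data points, and the algorithm has no say in their choice. We ask how many such constraints are needed to count the clusters, when every cluster holding at least a fraction $p$ of the $n$ points must be counted. First, we prove a cube-root law with a sharp constant. For fixed $p$ the answer is $\Theta(n^{1-1/L})$, where $L\sim(\ln^2(1/p)/(2p))^{1/3}$ as $p\to0$. Second, we show that this law gives way to a different one when $1/p$ is about $\ln^3 n$. From there up to $n/\ln^2 n$, the answer is $\Theta\big(\frac np\cdot\frac{\ln^2(1/p)}{\ln^2 n}\big)$. We conclude with noise of unknown intensity, which rules out counting from $o(n)$ constraints when it acts on edges, but not when it acts on observations of nodes.

## 1 Introduction

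Constrained clustering supplements the data with *must-link* (ML) and *cannot-link* (CL) constraints, each stating whether two points share a cluster [1]. The constraints form a graph on the data points, and a common way of generating this graph is to draw pairs at random.

Freund, Pelleg and Richter [2] studied constraint graphs in two settings. For random pairs, they showed that slight noise makes the transitive closure of the ML edges collapse. For pairs chosen by the algorithm, they showed that counting the clusters is cheap. With $O(p^{-2}\ln^2(1/p))$ constraints, one can return a value between the number of clusters of size at least $pn$ and the number of all clusters.

This paper asks what their counting task costs when the pairs are random. The obvious method is to count the large components of the ML graph, which takes order $n/p$ constraints. We show that this is optimal when $1/p$ is a fixed power of $n$, and wasteful when $1/p=n^{o(1)}$. For fixed $p$, the clusters can be counted while almost every point is still absent from the constraints.

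The closest earlier work concerns the support size of a distribution. Moment matching and polynomial approximation were developed for that problem by Raskhodnikova et al. [3], Valiant and Valiant [4], and Wu and Yang [5]. Klusowski and Wu [6] study the related problem of counting connected components. In these works nodes are sampled and all relations among them are seen. In block models, counts of small trees have been used for estimation [7] and detection [8], and we use the same idea. Estimators of the number of communities such as [9] work at growing average degree. Rush et al. [10] give a setting in which low-degree algorithms can count communities no more easily than they can find them.

Our first contribution is the solution of an extremal problem. A sparse constraint graph reveals the first few power sums of the cluster sizes, so the cost depends on how many power sums determine the count. Newton's identities suggest about $1/p$. The Chebyshev approximation of [5], applied on $[p,1]$, gives $O(p^{-1/2}\ln(1/p))$. We show that the correct number is asymptotic to $2^{-1/3}p^{-1/3}\ln^{2/3}(1/p)$. The improvement comes from the fact that each cluster size occurs an integer number of times.

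Our second contribution is a tight bound for many clusters. Here the constraint graph is connected, and the lower bound must account for the CL edges joining the small ML components. We do so with a comparison lemma that holds for every constraint graph of a given maximum degree.

**Paper organization.** Section 2 gives the model and the main results. Section 3 solves the extremal problem. Sections 4 and 5 treat few and many clusters, respectively. Section 6 considers noise, and Section 7 lists what remains open.

## 2 Random constraints

The ground truth is an arbitrary partition of $n$ nodes. The *weight* of a cluster is its size divided by $n$. A cluster is *big* if its weight is at least $p$, where $p<1/2$. Throughout we write
$$K=1/p,\qquad \ell=\big(\tfrac12K\ln^2K\big)^{1/3}.$$

Each pair of nodes is reported independently with probability $d/n$, together with its type (ML or CL). Thus there are about $dn/2$ constraints. Following [2], an answer is *valid* if it is at least the number of big clusters and at most the number of all clusters. When every cluster is big, only the exact count is valid.

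Let $d^*$ be the infimum of those $d$ for which some algorithm, given $n,p,d$, answers validly with probability at least $3/4$ on every ground truth. Increasing $d$ cannot hurt, since constraints can be discarded. Our main results, for $n\to\infty$, are the following.

1. If $p$ is fixed, then $d^*=\Theta_p(n^{-1/L(p)})$ for an integer $L(p)$. As $p\to0$, we have $L(p)\sim\ell$.
2. If $K\to\infty$ and $K\le\ln^3n/(\ln\ln n)^6$, then $d^*=n^{-(1+o(1))/\ell}$.
3. If $\ln^3n\le K\le n/\ln^2n$, then $d^*=\Theta(K\ln^2K/\ln^2n)$, with absolute constants.

### 2.1 A word on Chebyshev polynomials

The polynomial $T_r$ is defined by $T_r(\cos\theta)=\cos r\theta$. For an interval $I=[a,b]$ we put $T_r^I(t)=T_r(1-2\frac{t-a}{b-a})$. We use three standard facts [11].

- **(T1)** For $u\ge0$, $T_r(1+u)=\cosh(r\operatorname{arccosh}(1+u))$. The quantity $\operatorname{arccosh}(1+u)$ is at most $\sqrt{2u}$, is asymptotic to $\sqrt{2u}$ as $u\to0$, and is at least $\sqrt u$ for $u\le1$.
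- **(T2)** A polynomial of degree $r$ that is bounded by $1$ in absolute value on $I$, and alternates between $1$ and $-1$ at $r+1$ points of $I$, equals $\pm T_r^I$.
- **(T3)** If $q=\sum_i c_iT_i$ and $|q(\cos\theta)|\le M$ whenever $|\operatorname{Im}\theta|\le\delta$, then $|c_i|\le2Me^{-\delta i}$.

## 3 Power sums of the cluster sizes

A *profile* is a sequence $x_1\ge x_2\ge\dots\ge0$ with $\sum x_i\le1$. As in Kingman's theory of partitions [12], the missing weight represents singleton clusters. Put $P_1(x)=1$ and $P_j(x)=\sum_ix_i^j$ for $j\ge2$. This is the probability that $j$ independent nodes share a cluster.

Profiles $x$ and $y$ *conflict* if, for some $k$, we have $x_{k+1}\ge p$ and $y_1+\dots+y_k=1$. No answer is then valid for both. Let $L(p)$ be the largest $L$ such that some conflicting pair agrees in $P_1,\dots,P_L$. For example, $(\frac23,\frac16,\frac16)$ and $(\frac12,\frac12)$ show that $L(1/6)\ge2$. The function $L(p)$ is nonincreasing, so the next theorem also shows that it is always finite.

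**THEOREM 3.1.** *As $p\to0$, $L(p)=(1+o(1))\ell$. Moreover, fix $\delta>0$ and let $D=\lceil(1+\delta)\ell\rceil$. For sufficiently small $p$, every conflicting pair satisfies $|P_j(x)-P_j(y)|\ge(24K)^{-D-1}$ for some $j\le D+1$.*

The cube root can be explained informally. Measure weights in units of $p$. To hide one cluster from $L$ power sums, the two profiles must interlace about $L$ times across an interval of length $4L^2/\ln^2K$. Each crossing uses a whole cluster, of average weight $2L^2/\ln^2K$. Since the total weight is $K$, we get $2L^3\approx K\ln^2K$.

The proof takes four lemmas, two for each direction. The first concerns polynomials whose critical values lie outside $(-1,1)$, a classical family (see [13]).

**LEMMA 3.1.** *Let $f$ be a real polynomial of degree $r\ge1$ with $r$ simple positive roots whose sum is at most $S$. Suppose that $|f|\ge1$ at $0$ and at every critical point. Then $|f(-z)|\ge T_r(1+rz/S)$ for all $z\ge0$.*

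*Proof.* We may assume that $f(t)=\sum_ja_j(-t)^j$ with all $a_j>0$. Consider the polynomials $g(t)=\sum_jb_j(-t)^j$ with $b_r=a_r$ and $b_j\le a_j$ that have simple positive roots and satisfy $|g|\ge1$ at $0$ and at every critical point. This family contains $f$. It is compact, because the last condition prevents roots from merging or reaching $0$ in a limit. Choose a member $g$ minimizing $\sum b_j$.

We claim that $|g|=1$ at $0$ and at all critical points. If $g(0)>1$, let $h=g'$. If $|g(c)|>1$ at a critical point $c$, let $h(t)=tg'(t)/(t-c)$. In either case $h$ vanishes at all of these points except the offending one. We have $g'(-z)=-rb_r\prod_{c'}(z+c')$, where the product is over the critical points. Hence $h(-z)$ is a nonzero polynomial of degree $r-1$ with nonpositive coefficients.

For small $\varepsilon>0$, the roots of $g+\varepsilon h$ are simple and positive, and the old critical points separate them. Its absolute value is at least $1$ at those points and at $0$, and therefore also at its own critical points. So it belongs to the family and has a smaller coefficient sum. This proves the claim.

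Let $2b$ be the point beyond the last root where $|g|=1$. By (T2), $g(t)=T_r(1-t/b)$. The sum of its roots is $rb=b_{r-1}/b_r\le a_{r-1}/a_r\le S$. Thus $f(-z)\ge g(-z)\ge T_r(1+rz/S)$. ∎

**LEMMA 3.2.** *Let $\mu=\mu_+-\mu_-$, where $\mu_+$ and $\mu_-$ are finite measures carried by disjoint bounded sets $E_+\subset[0,\infty)$ and $E_-\subset[1,\infty)$. Suppose that $\mu$ annihilates all polynomials of degree at most $D$, where $D\ge2$, and that $\mu[0,\eta]>0$ for some $0\le\eta<1$. Then there are points $1\le s_1<\dots<s_{D+1}$, lying alternately in $E_-$ and $E_+$, such that*
$$T_{D-1}\Big(1+\frac{(1-\eta)(D-1)}{s_1+\dots+s_D}\Big)\le\frac{\|\mu\|}{\mu[0,\eta]},$$
*where $\|\mu\|$ is the total variation.*

*Proof.* Richter's theorem [14] states that finitely many integrals against a finite measure can be reproduced by a finitely supported nonnegative measure on any set carrying it. Apply it to $\mu_+$ and $\mu_-$, preserving the moments up to order $D$ and the mass of $[0,\eta]$. We may therefore assume that $\mu$ has finite support.

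Consider the measures on this support that have the prescribed signs, have total variation $1$, and annihilate the same polynomials. They form a polytope defined by $D+2$ equations and the sign conditions. Choose a vertex maximizing the mass of $[0,\eta]$. It has at most $D+2$ atoms. A nonzero annihilating measure on so few points is a multiple of a divided difference. It therefore has exactly $D+2$ atoms $s_0<\dots<s_{D+1}$, and their signs alternate. Consequently $s_0\le\eta$ and $s_1\ge1$. Writing the masses as $(-1)^jw_j$, we have $w_0\ge\mu[0,\eta]/\|\mu\|$.

Let $f$ have degree $D-1$ and satisfy $f(s_j)=(-1)^{j-1}$ for $1\le j\le D$. Integrating $f(t)(s_{D+1}-t)$ gives
$$w_0f(s_0)(s_{D+1}-s_0)=\sum_{j=1}^Dw_j(s_{D+1}-s_j),$$
so $0<f(s_0)\le1/w_0$. The polynomial $f$ has one root in each interval $(s_j,s_{j+1})$ with $1\le j<D$, and its critical values have absolute value at least $1$. Apply Lemma 3.1 to $f(s_1+t)$, with $S=s_1+\dots+s_D$ and $z=s_1-s_0\ge1-\eta$. ∎

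The next lemma corrects small errors in moments using points of unit mass. Its generating-function argument comes from Chebyshev's method for equal-weight quadrature (see [15]).

**LEMMA 3.3.** *Let $I$ be an interval, and suppose that $\sum_{j=1}^r|e_j|\le1/3$. There are multisets $U,V\subset I$ of $r$ points each such that $\sum_UT_j^I-\sum_VT_j^I=e_j$ for $1\le j\le r$, and the mean of $V$ is the midpoint of $I$.*

*Proof.* By an affine change of variable we may work with $T_j$ on $[-1,1]$. Expand
$$\exp\Big(-2\sum_{j\le r}e_jw^j/j\Big)=1+\sum_{j\ge1}a_jw^j .$$
Then $\sum|a_j|\le e^{2/3}-1<1$. The polynomial $Q=T_r+a_1T_{r-1}+\dots+a_{r-1}T_1+a_r/2$ therefore has the sign of $T_r$ at the $r+1$ extrema of $T_r$. So it has $r$ roots in $(-1,1)$. Call this set $U$. We have
$$2w^rQ\Big(\frac{w+w^{-1}}2\Big)=\prod_{u\in U}(1-2uw+w^2)=\exp\Big(-2\sum_{j\ge1}\frac{w^j}j\sum_UT_j\Big).$$
The left side is $1+a_1w+\dots+a_rw^r+O(w^{r+1})$, whence $\sum_UT_j=e_j$ for $j\le r$. Obtain $V$ in the same way with all $e_j=0$. ∎

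**LEMMA 3.4.** *For each $0<\delta\le1/4$ there is a constant $C\ge3$ with the following property. Let $\tau\ge C$, and let $L$ be an integer with $C\tau\le L\le e^\tau$. Then there are multisets $X,Y\subset J=[1,1+4L^2/\tau^2]$ with $|X|=|Y|+1$ whose power sums of orders $1,\dots,L$ agree, and whose common sum is at most*
$$2L^3/\tau^2+L+e^{(1+2\delta)\tau}.$$

*Proof.* It suffices to arrange that
$$\sum_Xq-\sum_Yq=q(0)\tag{1}$$
for all polynomials $q$ of degree at most $L$. Put $B=400/\delta^4$, $I=[1,1+B]$ and $r=\lceil(1+\delta)\tau\sqrt B/2\rceil$. We take $C$ sufficiently large in terms of $\delta$. In particular, $I\subset J$.

*Step 1: degree $r$.* Lagrange interpolation at the extrema $t_0,\dots,t_r$ of $T_r^I$ gives $q(0)=\sum w_iq(t_i)$ for $\deg q\le r$. The weights alternate in sign, so
$$\sum|w_i|=T_r(1+2/B)\le e^{2r/\sqrt B}\le e^{(1+\delta)\tau+1}.$$
Round the weights to integers, and change one of them by at most $r+1$ to restore their sum to $1$. The error on each $T_j^I$ is now at most $2(r+1)$. Regard positive weights as multiplicities in $X_0$ and negative weights as multiplicities in $Y_0$. Cancel the errors by adding $6r(r+1)$ copies of a pair from Lemma 3.3. The functional
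$$\Phi(q)=q(0)-\sum_{X_0}q+\sum_{Y_0}q$$
then vanishes for $\deg q\le r$. We have added only $O(r^3)$ points, so the total number $M$ of points satisfies $(1+B)M\le e^{(1+2\delta)\tau}$. For $i>r$, (T1) gives
$$|\Phi(T_i^I)|\le M+e^{2i/\sqrt B}\le2e^{2\tau+\delta(i-r)/2}.\tag{2}$$

*Step 2: the error in degree $L$.* Let $1\le j\le L$, and substitute $t=1+B\sin^2(\theta/2)$. Then $T_i^I(t)=\cos i\theta$ and
$$T_j^J(t)=\cos(2j\arcsin v),\qquad v=\frac{\tau\sqrt B}{2L}\sin\frac\theta2 .$$
On the strip $|\operatorname{Im}\theta|\le\delta$ we have $|v|\le\sqrt B/C$. Integrating the derivative of $\arcsin$ along a vertical segment gives $|\operatorname{Im}\arcsin v|\le(1-B/C^2)^{-1/2}|\operatorname{Im}v|$. Also $|\operatorname{Im}\sin(\theta/2)|\le\sinh(\delta/2)\le(1+\delta/4)\delta/2$. Thus, on the strip,
$$|T_j^J(t)|\le\exp\big((1+\delta/2)\,\delta\tau\sqrt B/2\big)\le e^{\delta r-5\tau}.$$
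By (T3), $T_j^J=\sum_ic_iT_i^I$ with $|c_i|\le2e^{-5\tau-\delta(i-r)}$. Only the terms with $i>r$ contribute to $\Phi$. By (2),
$$|\Phi(T_j^J)|\le8e^{-3\tau}/\delta\le1/(3L).$$

*Step 3: correction.* Apply Lemma 3.3 on $J$, with $L$ points and $e_j=\Phi(T_j^J)$. The multisets $X=X_0\cup U$ and $Y=Y_0\cup V$ satisfy (1). The sum of $V$ is $L(1+2L^2/\tau^2)$, and the sum of $Y_0$ is at most $(1+B)M$. ∎

*Proof of Theorem 3.1.* For the lower bound, fix a small $\delta$ and apply Lemma 3.4 with $\tau=(1-2\delta)\ln K$ and $L=\lfloor(1-2\delta)\ell\rfloor$. The common sum is at most $(1-2\delta)K+o(K)$, which is less than $K$ for small $p$. Dividing by this sum gives conflicting profiles, all of whose clusters are big. Hence $L(p)\ge L$.

It remains to prove the second assertion, which implies $L(p)\le D$. Suppose that $x$ and $y$ violate it. Define
$$F(t)=\#\{i:Kx_i>t\}-\#\{i:Ky_i>t\}\qquad(t>0).$$
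Since the profiles conflict, $F\ge1$ on $(0,1)$. Let $\mu_0$ have density $F$ and an additional atom of mass $K(1-\sum x_i)$ at $0$. Then $\|\mu_0\|\le2K$ and
$$\int t^{j-1}d\mu_0=K^j\big(P_j(x)-P_j(y)\big)/j.$$
So the moments of orders $0,\dots,D$ are at most $24^{-D-1}$ in absolute value.

We first make these moments vanish. The shifted Legendre polynomial $\pi_i$ is bounded by $1$ on $[0,1]$, and the absolute values of its coefficients sum to at most $6^i$. Hence $h=\sum_{i\le D}(2i+1)\pi_i\int\pi_i\,d\mu_0$ satisfies $|h|\le(D+1)^26^D24^{-D-1}<1/2$ on $[0,1]$. By orthogonality, $\mu=\mu_0-h\mathbf 1_{[0,1]}dt$ annihilates all polynomials of degree at most $D$. It is positive on $[0,1)$, with $\mu[0,\eta]\ge\eta/2$ and $\|\mu\|\le3K$.

Apply Lemma 3.2 with $\eta=1/\ln K$, taking $E_+=\{0\}\cup\{F>0\}$ and $E_-=\{F<0\}$. Since $F$ is integer valued, $|F(s_j)-F(s_{j+1})|\ge2$. Each interval $(s_j,s_{j+1}]$ therefore contains at least two of the numbers $Kx_i,Ky_i$. These numbers sum to at most $2K$, so $s_1+\dots+s_D\le K$. We obtain
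$$T_{D-1}\big(1+(1-\eta)(D-1)/K\big)\le6K\ln K.$$
By (T1), the logarithm of the left side is asymptotic to $\sqrt{2D^3/K}\sim(1+\delta)^{3/2}\ln K$. This is a contradiction for large $K$. ∎

## 4 Counting few clusters

Both of our algorithms use *walks*. A walk starts at a uniformly random unvisited node. At each step it moves to a uniformly random unvisited neighbor, and it is *stuck* if there is none. Nodes remain visited from one walk to the next. Thus, when a node is reached, none of the pairs joining it to unvisited nodes has yet been inspected.

The first algorithm takes an integer $D$ and a gap $\gamma\le1$ such that every conflicting pair differs by at least $\gamma$ in one of $P_2,\dots,P_{D+1}$. Its last step is a search, whose running time we do not try to optimize.

> **Algorithm CountByPaths**
> **Input:** Reported constraints; parameters $p,D,\gamma$.
> **Output:** Number of clusters.
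> 1. Set $N=\lceil20D/\gamma^2\rceil$.
> 2. Run $\lfloor n/(2D+2)\rfloor$ walks of $D$ steps along reported edges of either type. Keep the first $N$ that do not get stuck.
> 3. For $1\le j\le D$, let $\hat P_{j+1}$ be the fraction of kept walks whose first $j$ edges are all ML.
> 4. Among partitions with $|P_j-\hat P_j|<\gamma/2$ for $2\le j\le D+1$, return the largest number of big clusters.

**THEOREM 4.1.** *If $p$ is fixed, then $d^*=\Theta_p(n^{-1/L(p)})$. If $K\to\infty$ and $K\le\ln^3n/(\ln\ln n)^6$, then $d^*=n^{-(1+o(1))/\ell}$.*

*Proof. Upper bound.* The set of profiles is compact in the product topology. Each $P_j$ is continuous, since $x_i\le1/i$, and the conflicting pairs form a closed set. For fixed $p$ we can therefore take $D=L(p)$ and a constant $\gamma>0$. In the second case we take $D$ and $\gamma=(24K)^{-D-1}$ from Theorem 3.1, and note that $D\ln K=o(\ln n)$. In both cases $DN=n^{o(1)}$. Set
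$$d=3(10DN/n)^{1/D}=O(\gamma^{-2/D}n^{-1/D})=o(1).$$

At least $n/2$ nodes are always unvisited, so each step succeeds with conditional probability at least $1-e^{-d/2}\ge d/3$. The number of completed walks thus dominates a binomial variable of mean at least $2N$. It falls below $N$ with probability at most $e^{-N/4}\le e^{-5}$.

Step 2 ignores edge types and treats the nodes symmetrically. The kept nodes therefore form a uniformly random tuple of distinct nodes. This is within total variation distance $N^2(D+1)^2/n=o(1)$ of a tuple of independent nodes. By Hoeffding's inequality, all the estimates have error less than $\gamma/2$, except with probability $2De^{-10D}+o(1)$.

On that event the ground truth is a candidate in Step 4, and no candidate conflicts with it. Hence the answer is valid. In the second case $\gamma^{-2/D}=K^{O(1)}=n^{o(1/D)}$, and $\delta$ is arbitrary. Both upper bounds follow.

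*Lower bound.* Let $L=L(p)$ and $d=n^{-1/L}/30$. By Cayley's formula, the expected number of trees with $L$ edges in the constraint graph is at most $n(ed)^L<0.1$. So with probability at least $0.9$, every component has at most $L$ nodes. If $L=1$, this means that there are no constraints, and one cluster cannot be distinguished from two halves. Assume that $L\ge2$, and let $x,y,k$ be as in the definition of $L(p)$.

Label the nodes independently according to $x$ or to $y$. The probability that a given set of edges is entirely ML is the product of $P_{|C|}$ over its components $C$. These probabilities determine the law of the edge types, by inclusion-exclusion. The two laws of the observations are therefore within total variation distance $0.1$.

We must still ensure that the first $k+1$ clusters drawn from $x$ are big. We have $1/k\le P_2(y)=P_2(x)\le x_1\le1-kp$ and $k+1\le K$. It follows that $1-(k+1)p\ge p^2$, and so $1/(k+1)\ge p+p^3$. Let $u$ be uniform on the first $k+1$ labels, and replace $x$ by
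$$x'=(1-\beta)x+\beta u,\qquad\beta=K^3n^{-1/2}\ln n.$$
Each of these labels now has probability at least $p+n^{-1/2}\ln n$. All $k+1$ clusters are thus big with probability $1-o(1)$.

The $\chi^2$ divergence of $x'$ from $x$ is at most $K\beta^2$, and the expected number of nonisolated nodes is at most $dn$. The relative entropy between the two resulting laws of the observations is therefore at most $dK^7\ln^2n$. This is $o(1)$, because $L=o(\ln n/\ln\ln n)$. By Pinsker's inequality, the observations under $x'$ and $y$ are within distance $0.1+o(1)$. A successful algorithm would require distance at least $1/2-o(1)$. ∎

## 5 Counting many clusters

**THEOREM 5.1.** *If $\ln^3n\le K\le n/\ln^2n$, then $d^*=\Theta(K\ln^2K/\ln^2n)$.*

For the upper bound, let $d=AK\ln^2K/\ln^2n$, where $A$ is a large constant, and put $\lambda=dp$. When $\lambda$ is large we count ML components. Otherwise we use a Chebyshev approximation in the manner of [5]. We apply it to the numbers $\xi_i=1-e^{-dx_i}$, which stay bounded however large a cluster is. Put $a=\lambda/11$ and $r=\lceil(\ln K)/\sqrt a\rceil$, and define $q$ and $b_j$ by
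$$q(\xi)=\Big(\frac{T_r(1+a-\xi)}{T_r(1+a)}\Big)^2=1-\sum_{j=1}^{2r}b_j\xi^j .$$

> **Algorithm CountByWalks**
> **Input:** Reported ML edges; parameters $p,d$.
> **Output:** Number of clusters.
> 1. If $\lambda\ge10$, return the number of ML components with more than $pn/2$ nodes.
> 2. For each $1\le j\le2r$, run $\lceil\sqrt n\rceil$ walks of $j-1$ steps along ML edges.
> 3. Give a stuck walk the score $0$. Give any other walk the score $d/(1+g)$, where $g$ is the number of unvisited ML neighbors of its last node when it ends.
> 4. Let $\hat Q_j$ be the mean score for $j$. Return the integer nearest to $\sum_jb_j\hat Q_j$.

**LEMMA 5.1.** *For sufficiently large $A$, Algorithm **CountByWalks** answers validly with probability $1-o(1)$.*

*Proof.* Suppose first that $\lambda\ge10$. A cluster that is not big contains at most one counted component. Consider a cluster of size $s=\alpha pn$ with $\alpha\ge1$. The probability that some subset of size $j\in[pn/4,s/2]$ has no edge to the rest of the cluster is at most
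$$\sum_j\binom sje^{-djs/(2n)}\le\sum_{j\ge pn/4}(4e\alpha e^{-5\alpha})^j\le2e^{-pn/4}=o(1/K).$$
If there is no such subset, then the components cannot all be smaller than $pn/4$, since a union of some of them would be one. So one component has more than $s/2$ nodes, and all others have fewer than $pn/4$. Each big cluster is then counted exactly once.

Suppose now that $\lambda<10$. Then $\ln K<\sqrt{10/A}\ln n$ and $r=\lceil\sqrt{11/A}\ln n\rceil$. For large $A$, both $d$ and $36^r$ are at most $n^{0.01}$.

A big cluster has $\xi_i\ge\lambda/(1+\lambda)\ge a$. We have $0\le q\le1$ on $[0,1]$, and (T1) gives $q\le4/K^2$ on $[a,1]$. Let $Q_j=\sum_i\xi_i^j$. The quantity
$$\sum_jb_jQ_j=\sum_i(1-q(\xi_i))$$
is at most the number of clusters, and at least the number of big clusters minus $4/K$. All roots of $q$ are positive, so $\sum|b_j|\le q(-1)\le T_r(3)^2\le36^r$. It therefore suffices to show that every $\hat Q_j$ is within $n^{-0.1}$ of $Q_j$.

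At most $V=4r^2\lceil\sqrt n\rceil$ nodes are ever visited. Conditional on the past, the cluster of a starting node has law within $V/n$ of $x$. At a newly reached node of cluster $i$, the number of unvisited ML neighbors is binomial. Its law is within $(Vd+d^2)/n$ of that of a Poisson variable $G$ with mean $dx_i$. This variable satisfies
$$\Pr(G\ge1)=\xi_i,\qquad \mathbb E\frac1{1+G}=\frac{\xi_i}{dx_i}.$$
The conditional mean of each score is consequently within $O(n^{-0.4})$ of $\sum_ix_i\xi_i^{j-1}\cdot\xi_i/x_i=Q_j$. The scores lie in $[0,n^{0.01}]$, so Azuma's inequality and a union bound over $j$ complete the proof. ∎

For the lower bound we compare two profiles on an arbitrary graph. We combine Le Cam's use of convolution algebras [16] with an induction from cluster expansions [17]. Truncating the logarithm of a partition function is also the basis of Barvinok's method [18].

Given a finite profile $x$ of total weight $1$, let $\tilde x$ be the distribution giving probability $(1-1/e)x_i$ to label $i$ and probability $1/e$ to one additional label.

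**LEMMA 5.2.** *Let $H$ be a graph on $n$ nodes with maximum degree at most $\Delta$, where $\Delta\ge1$. Let $x,y$ be finite profiles of total weight $1$ whose entries are at most $1/(40\Delta)$ and which agree in $P_1,\dots,P_L$. Label the nodes independently according to $\tilde x$ or to $\tilde y$. The two laws of the edge types of $H$ are within total variation distance $\exp(80n2^{-L})-1$.*

*Proof.* We generate the labels so that different clusters act independently. Each label $i$ places a Poisson number of tokens, with mean $x_i$, on each node. A node takes the label of one of its tokens, chosen uniformly, or the additional label if it has none. The resulting labels are independent with law $\tilde x$.

A *piece* of label $i$ is a component of the subgraph induced by the nodes holding tokens of $i$, together with the token counts. Pool the pieces of all labels into one multiset, and forget their labels. Adjacent nodes receive the same label exactly when they choose tokens from the same member of this multiset, or both have no token. It thus suffices to compare the two laws of the multiset.

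Summable complex functions on finite multisets of pieces form a commutative Banach algebra, with the $\ell^1$ norm and with convolution corresponding to multiset union. For a set $U$ of nodes and a complex number $z$, define
$$Z_U(z)=\sum_{t:U\to\{0,1,\dots\}}\ \prod_{v\in U}\frac{z^{t(v)}}{t(v)!}\ [t],$$
where $[t]$ is the point mass at the multiset of pieces of $t$. The pieces of label $i$ have law $e^{-nx_i}Z_{V(H)}(x_i)$.

Let $R=1/(20\Delta)$. We claim that, for $|z|\le R$, each $Z_U$ is invertible and
$$\|Z_UZ_{U-v}^{-1}-1\|\le1/(4\Delta)\qquad(v\in U).\tag{3}$$
We use induction on $|U|$, starting from $Z_\emptyset=1$. Separating the piece containing $v$ gives
$$Z_U=Z_{U-v}+\sum_CW_CZ_{U\setminus N[C]}.$$
Here $C$ runs over the connected subsets of $U$ containing $v$, $N[C]$ is the closed neighborhood, and $\|W_C\|\le(e^R-1)^{|C|}\le(19\Delta)^{-|C|}$.

Since $C$ is connected, $|N[C]|\le\Delta|C|+1$. By induction, $Z_{U\setminus N[C]}Z_{U-v}^{-1}$ is a product of at most $\Delta|C|$ factors, each of norm at most $(1-\frac1{4\Delta})^{-1}\le e^{1/\Delta}$. There are at most $(e\Delta)^{s-1}$ connected sets of size $s$ containing $v$ [19]. The left side of (3) is therefore at most
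$$\sum_{s\ge1}(e\Delta)^{s-1}\Big(\frac e{19\Delta}\Big)^s=\frac e{(19-e^2)\Delta}<\frac1{4\Delta}.$$
This proves (3), and with it the invertibility of $Z_U$.

Add the nodes one at a time, and take the power-series logarithm of each ratio in (3). We obtain $e^{-nz}Z_{V(H)}(z)=\exp\nu(z)$, where $\nu$ is analytic, $\nu(0)=0$, and $\|\nu(z)\|\le2n/\Delta$ for $|z|\le R$. By Cauchy's estimate, $\nu(z)=\sum_{j\ge1}\nu_jz^j$ with $\|\nu_j\|\le2nR^{-j}/\Delta$.

The labels act independently, so the pooled multiset has law $\Pi_x=\exp\sum_j\nu_jP_j(x)$. Thus $\Pi_x=\Pi_ye^E$, where $E=\sum_{j>L}\nu_j(P_j(x)-P_j(y))$. Since $|P_j(x)-P_j(y)|\le(R/2)^{j-1}$, we have $\|E\|\le80n2^{-L}$. Finally, $\|\Pi_y\|=1$, and so $\|\Pi_x-\Pi_y\|\le e^{\|E\|}-1$. ∎

*Proof of Theorem 5.1.* Lemma 5.1 gives the upper bound. For the lower bound, apply Lemma 3.4 with $\delta=1/4$, $\tau=\frac12\ln K$ and $L=\lceil C\ln n\rceil$. Its hypotheses hold for large $n$, and the common sum is $o(K)$, because $K\ge\ln^3n$.

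Add the same numbers from $[1,2]$ to both multisets so that the sum becomes $K/4$, and then divide by $K/4$. The resulting profiles $x,y$ agree in $P_1,\dots,P_L$. Their entries lie in $[4p,\omega]$, where
$$\omega=4p(1+16L^2/\ln^2K)=\Theta(p\ln^2n/\ln^2K)=o(1/\ln n).$$

Every label of $\tilde x$ and $\tilde y$ has probability greater than $2p$, and $pn\ge\ln^2n$. With probability $1-o(1)$, all clusters are therefore big, and $\tilde x$ produces one more cluster than $\tilde y$.

Set $d=1/(80\omega)$. Since $d/\ln n\to\infty$, the constraint graph has maximum degree at most $2d$ with probability $1-o(1)$. Since $C\ge3$, we have $n2^{-L}=o(1)$. By Lemma 5.2 the two laws of the observations are within distance $o(1)$. Hence $d^*\ge d$. ∎

The lower bound uses only the maximum degree. In this range, then, no constraint graph fixed in advance can improve on a random one by more than a constant factor in the maximum number of constraints per node.

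## 6 The effect of noise

We now fix $p$ and consider two noise models from [2]. With *noisy edges*, each reported type is inverted independently with probability $\epsilon<1/2$.

**OBSERVATION 6.1.** *If $\epsilon$ is fixed and known, the threshold remains $\Theta(n^{-1/L(p)})$. However, if $k\ge3$ and $p<1/(k+1)$, then no algorithm with $d=o(1)$ succeeds for both $\epsilon=0$ and $\epsilon=1/(k(k-1))$.*

*Proof.* For known $\epsilon$, replace each ML indicator $Y$ in Step 3 of **CountByPaths** by $(Y-\epsilon)/(1-2\epsilon)$. The products along a path keep their noiseless means and are bounded by a constant, so it suffices to increase $N$ by a constant factor. The lower bound persists because an algorithm can add the noise itself.

For the second assertion, compare $k$ uniform labels without noise against $k+1$ uniform labels with noise $1/(k(k-1))$. When $d=o(1)$, the constraint graph is a forest with probability $1-o(1)$. On a forest, both models report edges as ML independently with probability $1/k$. ∎

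With *inconsistent noisy nodes*, each constraint comes from fresh observations of its two endpoints, and is ML if the observed classes agree. We allow an arbitrary unknown $k\times k$ confusion matrix $M$, where $k$ is the number of clusters. A node of class $a$ is observed as class $b$ with probability $M_{ab}$. We assume only a known lower bound $\sigma>0$ on the singular values of $M$. For the symmetric errors of [2], with any error rate at most $\epsilon_0<1/2$, we may take $\sigma=1-2\epsilon_0$.

**THEOREM 6.1.** *Suppose that all clusters are big. Let $D$ be the least integer with $T_D(1+D\sigma^2p/2)>2K$, so that $D\sim(K\ln^2K/\sigma^2)^{1/3}$ as $p\to0$. With inconsistent noisy nodes, $k$ can be found with probability at least $3/4$ using $d=O_{p,\sigma}(n^{-1/D})$, without knowledge of $M$.*

*Proof.* Put $X=\operatorname{diag}(x_i)$, $W=MM^T$, $S=X^{1/2}WX^{1/2}$ and $v=X^{1/2}\mathbf 1$. A path of $j$ edges on independent nodes is reported entirely as ML with probability $v^TS^jv$. Since $M\mathbf 1=\mathbf 1$,
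$$v^TS^{-1}v=\mathbf 1^TW^{-1}\mathbf 1=\|M^{-1}\mathbf 1\|^2=k.$$
The middle expression is known as the magnitude of $W$ [20].

The eigenvalues of $S$ are at least $\sigma^2p$ and sum to at most $1$. Take an orthonormal eigenbasis. For each eigenpair $(s,u)$, let the measure $\nu$ place mass $\langle u,v\rangle^2/s$ at the point $s/(\sigma^2p)$. The total mass of $\nu$ is $k$, and its moment of order $j+1$ is $(\sigma^2p)^{-j-1}v^TS^jv$.

Suppose that two instances with $k<k'$ agree in $v^TS^jv$ for $0\le j\le D$. Let $\mu$ be $\nu-\nu'$ plus an atom of mass $k'-k$ at $0$. Then $\mu$ annihilates all polynomials of degree at most $D+1$, and $\|\mu\|\le2K$. The locations of its other atoms are at least $1$ and sum to at most $2/(\sigma^2p)$. Lemma 3.2 with $\eta=0$ gives $T_D(1+D\sigma^2p/2)\le2K$, a contradiction.

For each $k\le K$, the admissible pairs $(x,M)$ form a compact set. Instances with different $k$ therefore differ by at least a constant $\gamma>0$ in one of these path probabilities. Steps 1–3 of **CountByPaths** estimate the probabilities with error less than $\gamma/2$, as in Theorem 4.1. This determines $k$. ∎

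## 7 Conclusion

The cost of counting clusters from random constraints follows two laws. With few clusters it is sublinear in $n$, and the exponent is set by the number of power sums that conflicting profiles can share. With many clusters it is of order $\ln^2(1/p)/\ln^2n$ times the cost of forming large ML components.

Our results are asymptotic, and we have not evaluated the algorithms on data. We leave open the threshold in the window $\ln^3n/(\ln\ln n)^6<1/p<\ln^3n$, as well as the leading constant in Theorem 5.1. The noise results assume fixed $p$. Extending them to many clusters appears to need a new algorithm, since a walk along noisy ML edges soon leaves its cluster.
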